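# The Lowest Spline Order Limits Jackknife Model Averaging over Equally Spaced Knots in Varying-Coefficient Models with Response Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the loss of jackknife model averaging over B-spline fits of a varying-coefficient model, when the candidates have finitely many spline orders and every number $1,\dots,J_n$ of equal knot intervals. We assume a fixed number of bounded covariates, a regular design, sub-Gaussian errors, a root-$n$ estimate of the selection probability, and $\log^6 n\le J_n\le\sqrt n$. Let $r$ be the lowest order in the list. For every coefficient vector that has $r+1/2$ derivatives and is not a polynomial of degree below $r$, the total squared error has the exact order of the oracle loss plus $\min\{J_n,n^{1/(2r+2)}\}$. Consequently, if a higher order is also listed, the coefficients are smooth and $J_n\ge n^{1/(2r+2)}$, then jackknife averaging is not asymptotically optimal. It is worse, by a power of $n$, than cross-validated selection from the same list. This can happen even when the list contains a correct parametric model, and it also happens with complete data. A penalized criterion removes the loss of rate.

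## Keywords

Response Missing at Random, Model Averaging, Asymptotic Optimality, B-Spline Approximation, Exact Rate

## 1. Introduction

The usual argument for model averaging has two steps. The best average of a list of estimators is at least as good as the best member of the list. Weights chosen by cross-validation are asymptotically as good as the best weights. Together these suggest that a user who is unsure of the model should list all plausible candidates and average them. In this paper we show that the second step fails for an ordinary list of regression splines, and we find the size of the failure.

Asymptotic optimality was proved for Mallows weights by Hansen (2007) [1] and Wan *et al.* (2010) [2], and for jackknife model averaging (JMA) by Hansen and Racine (2012) [3] and Zhang *et al.* (2013) [4]. Hansen (2014) [5] recommended jackknife weights for sieve estimators, and Racine *et al.* (2023) [6] averaged non-nested spline regressions. Xia (2021) [7] averaged B-spline fits of varying-coefficient models, and Wei and Wang (2021) [8] treated linear models with response missing at random. Li and Wang (2024) [9] joined these two lines and proved that JMA is asymptotically optimal for varying-coefficient models with missing responses. They fix the spline order and the number of knots. Their conditions also force the oracle risk to dominate $\sqrt n$ once one candidate has risk of order $n$. This excludes a well-tuned spline fit of a smooth regression.

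Recent work has sharpened the theory. Peng *et al.* (2025) [10] proved optimality for nested lists under mild conditions, and Cui and Yang (2026) [11] described when the averaging oracle improves on the selection oracle for non-nested lists. Peng (2026) [12] showed that Mallows averaging of $M$ affine estimators has excess loss $O_p(M)$, and that for $M\le\sqrt n$ no method improves on this for a least favourable list. The closest negative result known to us is due to Lecué and Mendelson (2009) [13]. They constructed dictionaries of fixed functions for which least squares over the convex hull is a suboptimal way to match the best element. These lower bounds concern specially built examples. They do not give the loss of JMA for a standard list and a given regression function.

We keep the estimator of [9], but let the spline order and the number of knots vary over the list, along with the covariates. Under the conditions of Section 4 we obtain three results.

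Firstly, the loss of JMA has the exact order of the oracle loss plus $\min\{J_n,n^{1/(2r+2)}\}$, where $r$ is the *lowest* order in the list and $J_n$ is the largest number of knot intervals. The lower bound holds for each fixed, sufficiently smooth coefficient vector that is not a polynomial of degree below $r$.

Secondly, JMA can lose to selection by a power of $n$. Suppose that the list contains linear and cubic splines, $J_n\ge n^{1/6}$, and the coefficients are smooth and not all linear. Then the mean squared error of JMA has exact order $n^{-5/6}$, while cross-validated selection achieves $n^{-8/9}$. If the coefficients are quadratic polynomials, JMA stays at $n^{-5/6}$, while selection achieves $n^{-1}\log n$.

Finally, we add a linear penalty to the jackknife criterion. For any polynomially large list of least squares candidates with small leverage, the resulting excess loss over a comparison weight vector is controlled by the candidates which that vector uses. Unused candidates do not enter the bound.

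The cause of the failure is simple. The bias vector of an order-$r$ fit with $J$ intervals has length about $\sqrt nJ^{-r}$ and oscillates with period $1/J$. These vectors are nearly orthogonal for different $J$. A weight of only $J^r/\sqrt n$ therefore lets the criterion fit one coordinate of pure noise. A total weight of one pays for about $n^{1/(2r+2)}$ such coordinates, and each of them adds a constant to the loss.

Section 2 sets up the model and the candidates, and Section 3 defines the weights. Section 4 states the conditions and results, Section 5 proves them, and Section 6 concludes.

## 2. Model Framework and Model Averaging Estimation Method

Let $(X_i,U_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies from the model

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=X_i^T\beta(U_i),\qquad E(\varepsilon_i\mid X_i,U_i)=0. \tag{1}$$

Here $X_i\in\mathbb R^p$ with $p$ fixed, and $U_i\in[0,1]$. The response is seen only when $\delta_i=1$, and

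$$P(\delta_i=1\mid Y_i,X_i,U_i)=\pi(X_i,U_i).$$

As in [9], define $Z_{\pi,i}=\delta_iY_i/\pi(X_i,U_i)$, and define $Z_{\hat\pi,i}$ in the same way from an estimate $\hat\pi$. Complete data correspond to $\pi=\hat\pi=1$.

Let $S_{q,J}$ be the space of splines of order $q$ (degree $q-1$) on $[0,1]$ with simple knots $1/J,\dots,(J-1)/J$. Fix a finite set $\mathcal Q$ of positive integers, and put

$$r=\min\mathcal Q,\qquad R=\max\mathcal Q.$$

Fix also a collection $\mathcal A$ of nonempty subsets of $\{1,\dots,p\}$ that contains the full set. For example, $\mathcal A$ may be a nested sequence or the collection of all nonempty subsets.

The **spline list** consists of all triples

$$m=(A,q,J),\qquad A\in\mathcal A,\quad q\in\mathcal Q,\quad 1\le J\le J_n .$$

We write $A_m$ and $J_m$ for the entries of $m$, and $M_n$ for the number of candidates. Let $P_m$ be the orthogonal projection of $\mathbb R^n$ onto the vectors

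$$\Big(\sum_{j\in A}X_{ij}g_j(U_i)\Big)_{i\le n},\qquad g_j\in S_{q,J}.$$

The $m$th estimator is $\hat\mu_m=P_mZ_{\hat\pi}$. Weights range over the simplex

$$\mathcal H_n=\Big\{\omega\in[0,1]^{M_n}:\sum_m\omega_m=1\Big\}.$$

For any quantity $a_m$ indexed by the candidates, write $a(\omega)=\sum_m\omega_ma_m$. The model average estimator is then $\hat\mu(\omega)=P(\omega)Z_{\hat\pi}$.

## 3. Weight Selection

Let $Q_m$ be diagonal with entries $P_{m,ii}/(1-P_{m,ii})$. The vector of leave-one-out predictions is

$$\tilde\mu_m=\tilde P_mZ_{\hat\pi},\qquad \tilde P_m=P_m-Q_m(I-P_m).$$

The JMA weight vector $\hat\omega$ is any minimizer over $\mathcal H_n$ of

$$CV(\omega)=\|Z_{\hat\pi}-\tilde\mu(\omega)\|^2. \tag{2}$$

Cross-validated selection picks a candidate $\hat m$ that minimizes $\|Z_{\hat\pi}-\tilde\mu_m\|^2$.

We also consider any minimizer $\check\omega$ over $\mathcal H_n$ of the penalized criterion

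$$CV(\omega)+\lambda_n\sum_m\omega_m\|\tilde\mu_m-\tilde\mu_{\hat m}\|, \tag{3}$$

where $\lambda_n/\sqrt{\log n}\to\infty$; for example, $\lambda_n=\log n$. Like (2), this is a convex quadratic program.

Criterion (3) is related to the norm-weighted $\ell_1$ penalty of Bunea *et al.* (2007) [14], and to the $Q$-aggregation studied by Bellec (2018) [15], which penalizes squared distances. The first power is used so that individually poor candidates can still be averaged.

## 4. Rates and Asymptotic Optimality

Define the losses

$$L(\omega)=\|\mu-\hat\mu(\omega)\|^2,\qquad L_m=\|\mu-\hat\mu_m\|^2,\qquad L^*=\inf_{\omega\in\mathcal H_n}L(\omega).$$

The abbreviation w.h.p. means "with probability tending to one". The class $C^{q+1/2}$ consists of functions whose $q$th derivative is Hölder continuous with exponent $1/2$. We use the following conditions.

**(C1)** $\pi$ is bounded away from zero, and $\max_i|\hat\pi(X_i,U_i)^{-1}-\pi(X_i,U_i)^{-1}|=O_p(n^{-1/2})$.

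**(C2)** $X$ and $\beta$ are bounded. Given $(X,U)$, the error $\varepsilon$ has uniformly bounded sub-Gaussian norm and variance bounded away from zero.

**(C3)** $U$ has a bounded density $f$. The matrix $G(u)=f(u)E(XX^T\mid U=u)$ is positive definite and $r$ times continuously differentiable on $[0,1]$.

**(C4)** $\beta\in C^{r+1/2}$, and $\beta^{(r)}$ is not identically zero.

**(C5)** $\log^6n\le J_n\le\sqrt n$.

**Remark 1** Condition (C1) is the property of a correctly specified parametric selection model that is established in equation (22) of [9]. Heteroscedasticity is allowed. No condition is placed on the oracle loss.

**Theorem 1** Consider the spline list under (C1)–(C5), and put

$$F_n=\min\{J_n,\ n^{1/(2r+2)}\}.$$

There is a constant $c>0$, and for each $\eta>0$ a constant $C_\eta$, such that w.h.p.

$$cF_n\le L(\hat\omega)\le(1+\eta)L^*+C_\eta F_n. \tag{4}$$

Since $L(\hat\omega)\ge L^*$, the loss of JMA has exact order $L^*+F_n$. The ratio $L(\hat\omega)/L^*$ tends to one in probability when $F_n/L^*\to_p0$, and to infinity when $F_n/L^*\to_p\infty$.

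**Corollary 1** Consider the spline list under (C1)–(C5), with $R>r$, $J_n\ge n^{1/(2r+2)}$ and $\beta\in C^R$. Then w.h.p.

$$cn^{1/(2r+2)}\le L(\hat\omega)\le Cn^{1/(2r+2)},\qquad L^*\le L_{\hat m}\le Cn^{1/(2R+1)}.$$

Thus $L(\hat\omega)/L^*$ and $L(\hat\omega)/L_{\hat m}$ both diverge at least as fast as a positive power of $n$. If in addition $\beta$ is a polynomial of degree below $R$, then $L_{\hat m}\le C\log n$ w.h.p.

**Remark 2** Corollary 1 does not contradict [9]. The order-$r$ candidate with $J=1$ has risk of order $n$, while the oracle risk is $o(\sqrt n)$, so condition (C4) of [9] fails. The corollary shows that the conclusion of that theorem fails here as well. For this list, the remainder $F_n$ in (4) can be far smaller than the general remainder $M_n\asymp J_n$ of [12].

The next theorem applies to general lists, under the following condition.

**(C6)** $P_1,\dots,P_{M_n}$ are orthogonal projections that depend only on the covariates and the index variable. For some constant $C$, we have $M_n\le n^C$, and $\max_{m,i}P_{m,ii}\le Cn^{-1/2}$ w.h.p.

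Lemma 2 below shows that the spline list satisfies (C6).

**Theorem 2** Under (C1), (C2) and (C6), w.h.p.

$$\sqrt{L_{\hat m}}\le\min_m\sqrt{L_m}+C\sqrt{\log n}, \tag{5}$$

and, simultaneously for all $\omega\in\mathcal H_n$,

$$L(\check\omega)\le L(\omega)+C\lambda_n\Big(\sum_m\omega_m\sqrt{L_m}+\sqrt{\log n}\Big). \tag{6}$$

Inequality (5) is a version of the classical optimality of cross-validated selection, included for completeness. Taking $\omega$ to be a vertex in (6) gives $L(\check\omega)\le\{1+o_p(1)\}\min_mL_m$ whenever $\min_mL_m/\lambda_n^2\to_p\infty$. Moreover, $\check\omega$ is asymptotically optimal whenever the last term of (6) is $o_p(L^*)$ at an oracle weight vector. The penalty also keeps a benefit of averaging.

**Corollary 2** In the setting of Corollary 1, suppose that $\beta\in C^{R+1/2}$. Then $L(\check\omega)\le C\lambda_nn^{1/(2R+2)}$ w.h.p.

So the *highest* order in the list governs this bound. The gain over the exponent $1/(2R+1)$ comes from the cancellation of oscillating biases, an effect familiar from the averaged shifted histogram of Scott (1985) [16].

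## 5. Theorem Proof

Write $\ell=\log n$ and $F=F_n$. The constants $c$ and $C$ may change from line to line, but never depend on $n$, $m$ or $\omega$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Put

$$e=Z_\pi-\mu,\qquad \Delta=Z_{\hat\pi}-Z_\pi,\qquad b_m=(I-P_m)\mu,\qquad k_m=\operatorname{rank}P_m.$$

By (C1) and (C2), $\|\Delta\|^2=O_p(1)$. Hence, w.h.p., $\|\Delta\|^2\le\ell$ and $\|\mu\|+\|e\|+\|Z_{\hat\pi}\|\le C\sqrt n$.

Given the design $\{(X_i,U_i)\}$, the $e_i$ are independent, centred and uniformly sub-Gaussian. Their diagonal covariance matrix $\Omega$ satisfies $cI\preceq\Omega\preceq CI$.

Let the vector $v$ and the matrix $H$ depend only on the design, and let $t\ge1$. By the sub-Gaussian tail bound and the Hanson–Wright inequality [17], each of the following has conditional probability at least $1-2\exp(-t)$:

$$\begin{gathered}|e^Tv|\le C\|v\|\sqrt t,\qquad \|He\|^2\le C(\|H\|_F^2+\|H\|^2t),\\ |e^THe-\operatorname{tr}(H\Omega)|\le C(\|H\|_F\sqrt t+\|H\|t).\end{gathered} \tag{7}$$

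With $t=C\ell$, these bounds hold w.h.p. for polynomially many $v$ and $H$ at once.

We use two standard facts about splines [18].

**(S1)** The B-splines $\psi_k$ of $S_{q,J}$ are nonnegative, sum to one, and are each supported on at most $q$ knot intervals. Also $\int_0^1(\sum_k\gamma_k\psi_k)^2\asymp J^{-1}\sum_k\gamma_k^2$.

**(S2)** There is a linear projector onto $S_{q,J}$ whose value at $u$ is bounded by $C$ times the supremum of its argument within distance $C/J$ of $u$. In particular, a $C^t$ function with $t\le q$ is uniformly within $CJ^{-t}$ of $S_{q,J}$.

The proofs rest on four lemmas.

**Lemma 1** Under (C1), (C2) and (C6), w.h.p. there are vectors $\rho_m$, numbers $\xi_m$, and a number $c_n$ free of $\omega$, such that

$$CV(\omega)=c_n+\|\rho(\omega)\|^2-2\xi(\omega), \tag{8}$$

and for all $m$,

$$\|\rho_m-(\hat\mu_m-\mu)\|+\|\rho_m-(P_me-b_m)\|\le C\sqrt\ell, \tag{9}$$

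$$|\xi_m+e^Tb_m|\le C(\sqrt{k_m\ell}+\ell). \tag{10}$$

**Proof of Lemma 1.** Take $\rho_m=\tilde\mu_m-\mu-\Delta$ and $\xi_m=e^T(\tilde\mu_m-\mu)$. Then $CV(\omega)=\|e-\rho(\omega)\|^2$, which is (8) with $c_n=\|e\|^2+2e^T\Delta$.

Since $\|Q_m\|\le Cn^{-1/2}$, we have $\|\tilde\mu_m-\hat\mu_m\|\le C$. Also $\hat\mu_m-\mu=P_me-b_m+P_m\Delta$. These two facts give (9).

Next,

$$\xi_m+e^Tb_m=e^T\tilde P_me-e^TQ_mb_m+(\tilde P_m^Te)^T\Delta.$$

The matrix $\tilde P_m$ has zero diagonal, so $\operatorname{tr}(\tilde P_m\Omega)=0$. Moreover $\|\tilde P_m\|\le C$, $\|\tilde P_m\|_F\le C\sqrt{k_m}$ and $\|Q_mb_m\|\le C$. Applying (7) to the three terms gives (10). ∎

**Remark 3** Consider the Mallows criterion $\|Z_{\hat\pi}-\hat\mu(\omega)\|^2+2\operatorname{tr}\{\Omega P(\omega)\}$ with the true $\Omega$. By (7), it also satisfies (8)–(10), with $\rho_m=\hat\mu_m-\mu-\Delta$ and $\xi_m=e^T(\hat\mu_m-\mu)-\operatorname{tr}(\Omega P_m)$. The proof of Theorem 1 uses only (8)–(10), so that theorem holds for these weights too.

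For the spline list, let $W_m$ be the design matrix with entries $\sqrt{J_m}\,X_{ij}\psi_k(U_i)$, $j\in A_m$. Put

$$V_\omega=1+\|P(\omega)\|_F^2,\qquad \tau_\omega(x)=\sum_{m:J_m\ge x}\omega_m .$$

**Lemma 2** Under (C2)–(C5), the following hold w.h.p. for all $m$ and $\omega$.

(a) The eigenvalues of $n^{-1}W_m^TW_m$ lie in $[c,C]$. Hence $k_m\asymp J_m$ and $P_{m,ii}\le CJ_m/n$, so (C6) holds.

(b) $b_m=z_{A_m}+v_m$, where the vector $z_A$ depends on $m$ only through $A$, and $\|v_m\|^2\le C(nJ_m^{-2r}+J_m\ell)$.

(c) $x\,\tau_\omega(x)^2\le CV_\omega$ for all $x\ge1$. Consequently $\sum_m\omega_m\sqrt{k_m}\le C\ell\sqrt{V_\omega}$.

**Proof of Lemma 2.** There are at most $n$ intervals $D=[(k-1)/J,k/J]$ with $J\le J_n$, and each has $n|D|\ge\sqrt n$. Apply Bernstein's inequality to the entries of the Gram matrix of a rescaled polynomial basis on $D$. By (C3), w.h.p.

$$\sum_{U_i\in D}\{X_i^Tg(U_i)\}^2\asymp n\int_D|g|^2 \tag{11}$$

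for all such $D$ and all $\mathbb R^p$-valued polynomials $g$ of degree below $R$.

(a) Sum (11) over the knot intervals and use (S1). The leverage bound follows because each row of $W_m$ has squared length at most $CJ_m$.

(b) Let $\beta_A^*=G_{AA}^{-1}(G\beta)_A$, which belongs to $C^r$. Put $\mu_{A,i}=X_{iA}^T\beta_A^*(U_i)$ and $z_A=\mu-\mu_A$. Then $E(X_{iA}z_{A,i}\mid U_i)=0$, and

$$b_m=z_A+(I-P_m)\mu_A-P_mz_A.$$

Every listed order is at least $r$, so (S2) gives $\|(I-P_m)\mu_A\|^2\le CnJ_m^{-2r}$.

Each coordinate of $W_m^Tz_A$ is a sum of independent centred terms, bounded by $C\sqrt{J_m}$ and with bounded variance. By Bernstein's inequality, all these coordinates are w.h.p. at most $C\sqrt{n\ell}$ in absolute value. Part (a) then gives $\|P_mz_A\|^2\le CJ_m\ell$.

(c) We may assume $3R\le x\le J_n$. Split $[0,1]$ into $K=\lfloor x/(3R)\rfloor$ equal cells $D$. Let $\Pi_D$ project onto the span of the $p$ vectors $y_j=(X_{ij}1_D(U_i))_i$. These projections are mutually orthogonal for different cells.

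Suppose $J_m\ge x$ and take $j\in A_m$. The sum $\phi$ of the B-splines supported in $D$ satisfies $0\le\phi\le1_D$, and it equals one on the middle third of $D$. The vector $y=(X_{ij}\phi(U_i))_i$ lies in the range of $P_m$. By (11),

$$y^Ty_j\ge cn|D|,\qquad \|y\|^2\le\|y_j\|^2\le Cn|D|.$$

Hence $\operatorname{tr}(\Pi_DP_m)\ge c$. For all other $m$ this trace is nonnegative. Therefore

$$\|P(\omega)\|_F^2\ge\sum_D\|\Pi_DP(\omega)\Pi_D\|_F^2\ge p^{-1}\sum_D[\operatorname{tr}\{\Pi_DP(\omega)\}]^2\ge cK\tau_\omega(x)^2.$$

The last assertion follows from $\sum_m\omega_m\sqrt{k_m}\le C\sum_{2^j\le J_n}2^{j/2}\tau_\omega(2^j)$. ∎

The next lemma describes the geometry of the biases. Its Bernoulli-polynomial expansion goes back to Barrow and Smith (1978) [19] and Zhou *et al.* (1998) [20]. The integral (13) is due to Franel (1924) [21] in the case $q=1$.

**Lemma 3** Assume (C2)–(C5). Let $q\in\mathcal Q$ and $\beta\in C^{q+1/2}$. Let $b_{[J]}$ be the bias vector of the candidate with all covariates, order $q$ and $J$ intervals. Let $K=K_n\to\infty$ be integers with $K\le n^{1/4}$ and $2K\le J_n$. There is a set $\mathcal J\subset\{K,\dots,2K-1\}$ with $|\mathcal J|\ge K/2$ such that, w.h.p.,

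$$\Big\|\sum_{J\in\mathcal J}a_Jb_{[J]}\Big\|^2\le CnK^{-2q}\sum_{J\in\mathcal J}a_J^2\quad\text{for all real }(a_J). \tag{12}$$

If $\beta^{(q)}\not\equiv0$, then also $\|b_{[J]}\|^2\ge cnK^{-2q}$ for all $J\in\mathcal J$. The constants do not depend on the sequence $K_n$.

**Proof of Lemma 3.** Let $B_q$ be the Bernoulli polynomial and $\{\cdot\}$ the fractional part. For $K\le J<2K$, put $h=1/J$ and

$$\varphi_J(u)=h^qB_q(\{Ju\})/q!,\qquad g_J=\big(\varphi_J(U_i)X_i^T\beta^{(q)}(U_i)\big)_{i\le n}.$$

Let $P$ and $W$ denote the projection and design matrix of the candidate.

*Step 1: $b_{[J]}$ is close to $g_J$.* The function $u^q/q!-\varphi_J(u)$ belongs to $S_{q,J}$. By Taylor's theorem, on any interval of length $Ch$, each component of $\beta-\varphi_J\beta^{(q)}$ is within $Ch^{q+1/2}$ of an element of $S_{q,J}$. By (S2), the same holds on all of $[0,1]$. Therefore

$$\|b_{[J]}-(I-P)g_J\|\le C\sqrt n\,h^{q+1/2}.$$

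A coordinate of $W^Tg_J$ has mean

$$n\sqrt J\int\psi_k\,\varphi_J\,(G\beta^{(q)})_j\,du.$$

All but at most $2q$ of the $\psi_k$ are translates of the cardinal B-spline. For these, $\int\psi_k\varphi_J=0$, because the translates sum to one and $\varphi_J$ has period $h$ and mean zero. Since $G\beta^{(q)}$ is Hölder with exponent $1/2$, the corresponding means are $O(nh^{q+1})$. The remaining means are $O(nh^{q+1/2})$.

By Bernstein's inequality, all coordinates are w.h.p. within $Ch^q\sqrt{n\ell}$ of their means. Lemma 2(a) and $J^2\ell=o(n)$ give

$$\|Pg_J\|^2\le C(nh^{2q+1}+J\ell h^{2q})\le Cnh^{2q+1}.$$

Thus $\|b_{[J]}-g_J\|\le C\sqrt nK^{-q-1/2}$. By the Cauchy–Schwarz inequality, the vectors $b_{[J]}-g_J$ satisfy the bound in (12). It remains to treat the $g_J$.

*Step 2: near orthogonality.* The $k$th Fourier coefficient of $B_q(\{u\})$ is $-q!/(2\pi\mathrm ik)^q$ for $k\ne0$, and zero for $k=0$. Parseval's identity gives

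$$\int_0^1B_q(\{Ju\})B_q(\{J'u\})\,du=\left(\frac{\gcd(J,J')^2}{JJ'}\right)^q\int_0^1B_q^2. \tag{13}$$

Hence $0\le\int\varphi_J\varphi_{J'}\le CK^{-2q-2}\gcd(J,J')^2$. Also

$$\sum_{K\le J,J'<2K}\gcd(J,J')^2\le\sum_{d<2K}d^2(2K/d)^2\le8K^3.$$

Let $\mathcal J$ consist of those $J$ with $\sum_{J'}\gcd(J,J')^2\le16K^2$. Then $|\mathcal J|\ge K/2$. Bounding the operator norm of the Gram matrix by its largest row sum gives

$$\int\Big(\sum_{J\in\mathcal J}a_J\varphi_J\Big)^2\le CK^{-2q}\sum_{J\in\mathcal J}a_J^2.$$

By Hoeffding's inequality, each $n^{-1}\sum_i\varphi_J(U_i)\varphi_{J'}(U_i)$ is w.h.p. within $CK^{-2q}\sqrt{\ell/n}$ of its mean. The resulting error in operator norm is $o(K^{-2q})$, since $K\sqrt{\ell/n}\to0$. As $f$ and $X^T\beta^{(q)}$ are bounded, (12) follows.

*Step 3: length.* Again by Hoeffding's inequality, uniformly in $J$,

$$n^{-1}\|g_J\|^2=\int\varphi_J^2\,\beta^{(q)T}G\beta^{(q)}\,du+o(K^{-2q}).$$

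By periodicity of $\varphi_J$, the integral multiplied by $J^{2q}$ converges to $(q!)^{-2}\int B_q^2\cdot\int\beta^{(q)T}G\beta^{(q)}$. This limit is positive when $\beta^{(q)}\not\equiv0$. Step 1 transfers the lower bound to $b_{[J]}$. ∎

**Lemma 4** Under (C1)–(C5), for each $\eta>0$, w.h.p.

$$|\xi(\omega)|\le\eta\|\rho(\omega)\|^2+C_\eta F\quad\text{for all }\omega\in\mathcal H_n.$$

**Proof of Lemma 4.** *Step 1.* We show that for each $\theta\in(0,1)$, w.h.p., for all $\omega$ and all $H\in\{I,P_1,\dots,P_{M_n}\}$,

$$|e^THb(\omega)|\le\theta\{\|b(\omega)\|^2+V_\omega\}+C_\theta F. \tag{14}$$

We use Maurey's sampling argument [22], which is also used in [12] and [15], with a different sample size at each scale. For $j\ge0$ let

$$\mathcal B_j=\{m:2^jF<J_m\le2^{j+1}F\},\qquad s_j=\lceil2^{-j}F+\ell^3\rceil,\qquad w_j=\sum_{m\in\mathcal B_j}\omega_m.$$

At most $C\ell$ blocks are nonempty, and the sums below run over these. If any block is nonempty, then $F=n^{1/(2r+2)}$. So Lemma 2(b) gives

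$$\|v_m\|^2\le C(4^{-j}F^2+2^jF\ell),\qquad m\in\mathcal B_j.$$

From each block with $w_j>0$, draw $s_j$ candidates independently with probabilities $\omega_m/w_j$. In $b(\omega)$, replace $\sum_{m\in\mathcal B_j}\omega_mv_m$ by $w_j$ times the mean of the sampled $v_m$. Call the result $\bar b$, and let $E_*$ denote expectation over these draws. Then $E_*\bar b=b(\omega)$, and by Lemma 2(c),

$$E_*\|\bar b-b(\omega)\|^2\le C\sum_j\big(2^{-j}F+\ell^{-2}2^jFw_j^2\big)\le CF+CV_\omega/\ell. \tag{15}$$

The vector $\bar b$ lies in the span $S$ of the $z_A$, the $b_m$ with $J_m\le F$, and the sampled $v_m$. This space has dimension at most $CF+\sum_js_j\le CF$.

Since $|\mathcal B_j|\le C2^jF$, the logarithm of the number of possible spaces $S$, over all $\omega$, is at most

$$C\sum_js_j\{1+\log(1+|\mathcal B_j|/s_j)\}\le C\sum_js_j(1+j)\le C(F+\ell^5)\le CF.$$

The collection of possible spaces depends only on the design. Let $\Pi_S$ be the orthogonal projection onto $S$. Applying (7) with $t$ a large multiple of $F$ shows that, w.h.p., $\|\Pi_SHe\|^2\le CF$ for all $S$ and $H$. On this event,

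$$|e^THb(\omega)|\le E_*|e^TH\bar b|\le\theta E_*\|\bar b\|^2+CF/\theta.$$

Together with (15), this proves (14).

*Step 2.* Apply (7) to all products $P_mP_{m'}$, whose Frobenius norms are at most $\sqrt{k_m}$. By Lemma 2(c),

$$\|P(\omega)e\|^2\ge c\|P(\omega)\|_F^2-C\ell^{3/2}\sqrt{V_\omega}\ge c'V_\omega-C\ell^3.$$

Now

$$\|P(\omega)e-b(\omega)\|^2=\|b(\omega)\|^2+\|P(\omega)e\|^2-2\sum_m\omega_me^TP_mb(\omega).$$

Bound the last sum by (14) with a small fixed $\theta$, and use (9). This yields

$$\|b(\omega)\|^2+V_\omega\le C\{\|\rho(\omega)\|^2+F\}. \tag{16}$$

Finally, (10), Lemma 2(c) and (14) give, for any $\theta\in(0,1)$,

$$|\xi(\omega)|\le|e^Tb(\omega)|+C\ell^{3/2}\sqrt{V_\omega}\le2\theta\{\|b(\omega)\|^2+V_\omega\}+C_\theta F.$$

Insert (16) and take $\theta$ small in terms of $\eta$. ∎

**Proof of Theorem 1.** By (9),

$$\big|\sqrt{L(\omega)}-\|\rho(\omega)\|\big|\le C\sqrt\ell\quad\text{for all }\omega, \tag{17}$$

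and $\ell=o(F)$. So it suffices to prove (4) with $\|\rho(\omega)\|^2$ in place of $L(\omega)$. Write $\hat\rho=\rho(\hat\omega)$.

*Upper bound.* By (8), Lemma 4 and $CV(\hat\omega)\le CV(\omega)$,

$$(1-2\eta)\|\hat\rho\|^2\le(1+2\eta)\|\rho(\omega)\|^2+4C_\eta F\quad\text{for all }\omega.$$

Rescaling $\eta$ gives the upper bound in (4).

*Lower bound.* At $\hat\omega$, the derivative of (8) towards the $m$th vertex is nonnegative. With Lemma 4 for $\eta=1$, this gives

$$\rho_m^T\hat\rho\ge\xi_m+\|\hat\rho\|^2-\xi(\hat\omega)\ge\xi_m-CF\quad\text{for every }m. \tag{18}$$

If $\|\hat\rho\|^2>F$ there is nothing to prove, so suppose $\|\hat\rho\|^2\le F$. For candidates with $J_m\le F$, the bounds (7), (9) and (10) give

$$\|\rho_m+b_m\|\le C\sqrt F,\qquad \xi_m\ge-e^Tb_m-CF.$$

For such candidates, (18) therefore becomes

$$-b_m^T\hat\rho\ge-e^Tb_m-C_1F. \tag{19}$$

Let $\gamma\in(0,1/2)$ be a constant to be chosen. Apply Lemma 3 with $q=r$ and $K=\lfloor\gamma F\rfloor$. Since $F^{r+1}\le\sqrt n$,

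$$\|b_{[J]}\|\ge c\sqrt nK^{-r}\ge c\gamma^{-r}F,\qquad J\in\mathcal J.$$

Put $u_J=b_{[J]}/\|b_{[J]}\|$. Dividing (19) by $\|b_{[J]}\|$, and using (12), we obtain

$$|u_J^T\hat\rho|\ge(-e^Tu_J)_+-C_2\gamma^r,\qquad \Big\|\sum_{J\in\mathcal J}a_Ju_J\Big\|^2\le C_3\sum_{J\in\mathcal J}a_J^2. \tag{20}$$

The constants $C_2$ and $C_3$ do not depend on $\gamma$.

Condition on the design, and let $T(e)=\sum_{J\in\mathcal J}(-e^Tu_J)_+$. Each $\zeta=e^Tu_J$ is centred, with $E\zeta^2\ge c$ and $E\zeta^4\le C$. By Hölder's inequality,

$$E(-\zeta)_+=\tfrac12E|\zeta|\ge\tfrac12(E\zeta^2)^{3/2}(E\zeta^4)^{-1/2}\ge c_4>0.$$

Thus $ET\ge c_4|\mathcal J|$.

The function $T$ is convex. By (20), its subgradients have squared length at most $C_3|\mathcal J|$. Let $e'$ be an independent copy of $e$, and let $e^{(i)}$ be $e$ with $e_i$ replaced by $e_i'$. The Efron–Stein inequality [23] and convexity give

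$$\operatorname{Var}T\le\sum_iE\{T(e)-T(e^{(i)})\}_+^2\le C_3|\mathcal J|\,E\max_i(e_i-e_i')^2\le C|\mathcal J|\ell.$$

Since $|\mathcal J|/\ell\to\infty$, Chebyshev's inequality shows that $T(e)\ge c_4|\mathcal J|/2$ w.h.p.

Choose $\gamma$ with $C_2\gamma^r\le c_4/4$. Sum the first inequality in (20) over $\mathcal J$, and apply the second with $a_J=\operatorname{sign}(u_J^T\hat\rho)$. This gives

$$\frac{c_4}4|\mathcal J|\le\sum_{J\in\mathcal J}|u_J^T\hat\rho|\le\sqrt{C_3|\mathcal J|}\,\|\hat\rho\|.$$

Hence $\|\hat\rho\|^2\ge c|\mathcal J|\ge c'F$. ∎

**Proof of Theorem 2.** Put $x_m=\|\rho_m\|+\sqrt\ell$. By (7), w.h.p.,

$$|e^Tb_m|\le C\|b_m\|\sqrt\ell,\qquad \|P_me\|^2\ge ck_m-C\ell\quad\text{for all }m.$$

The vectors $P_me$ and $b_m$ are orthogonal, so (9) gives $\|b_m\|^2+k_m\le Cx_m^2$. By (10),

$$|\xi_m|\le C\sqrt\ell\,x_m. \tag{21}$$

The definition of $\hat m$, with (8) and (21), implies

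$$\|\rho_{\hat m}\|^2-\|\rho_m\|^2\le C\sqrt\ell\,(x_{\hat m}+x_m).$$

Therefore $\|\rho_{\hat m}\|\le\|\rho_m\|+C\sqrt\ell$ for every $m$. This and (17), which uses only Lemma 1, prove (5). It also follows that $x_{\hat m}\le Cx(\omega)$ for every $\omega$.

Let $d_m=\|\tilde\mu_m-\tilde\mu_{\hat m}\|=\|\rho_m-\rho_{\hat m}\|$. Then $x_m\le d_m+x_{\hat m}$ and $d_m\le x_m+x_{\hat m}$. Fix $\omega$. Since $\lambda_n/\sqrt\ell\to\infty$, inequality (21) gives, for large $n$,

$$2\xi(\check\omega)\le\lambda_nd(\check\omega)+C\sqrt\ell\,x(\omega),\qquad \lambda_nd(\omega)-2\xi(\omega)\le C\lambda_nx(\omega).$$

Comparing the values of (3) at $\check\omega$ and $\omega$, we get

$$\|\rho(\check\omega)\|^2\le\|\rho(\omega)\|^2+C\lambda_nx(\omega).$$

Since $\|\rho(\omega)\|\le x(\omega)$, this also gives $\|\rho(\check\omega)\|\le x(\omega)+C\lambda_n$. Now use (17) and $x(\omega)\ge\sqrt\ell$ to obtain

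$$L(\check\omega)\le L(\omega)+C\lambda_nx(\omega).$$

Finally $x(\omega)\le\sum_m\omega_m\sqrt{L_m}+C\sqrt\ell$, which proves (6). ∎

**Proof of Corollary 1.** By (S2) and (7), w.h.p. every candidate with all covariates and order $R$ satisfies

$$L_m\le C(nJ_m^{-2R}+J_m+\ell). \tag{22}$$

Because $2R+1>2r+2$, the choice $J_m=\lceil n^{1/(2R+1)}\rceil$ is in the list for large $n$. With (5), it gives $L^*\le L_{\hat m}\le Cn^{1/(2R+1)}=o(F)$. Theorem 1 now gives the two bounds on $L(\hat\omega)$.

If $\beta$ is a polynomial of degree below $R$, the same candidate with $J_m=1$ has $b_m=0$. Its loss is at most $C\ell$, and (5) completes the proof. ∎

**Proof of Corollary 2.** Apply Lemma 3 with $q=R$ and $K=\lceil n^{1/(2R+2)}\rceil$. Let $\omega$ be uniform on the corresponding $|\mathcal J|$ candidates. By (12) and (7),

$$\|b(\omega)\|^2\le CnK^{-2R-1}\le CK,\qquad \|P(\omega)e\|^2\le CK.$$

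Hence $L(\omega)\le CK$. By (22), each candidate used by $\omega$ has $\sqrt{L_m}\le CK$. Inequality (6) gives $L(\check\omega)\le C\lambda_nK$. ∎

## 6. Conclusions

For the spline list under (C1)–(C5), estimating jackknife weights has a cost of exact order $\min\{J_n,n^{1/(2r+2)}\}$, in the sense of (4), and this cost is set by the lowest spline order. Adding a low-order family to a good list cannot worsen the oracle, yet it can worsen the convergence rate of JMA. Penalizing each weight by the distance from its candidate to the cross-validated choice removes this loss of rate.

Several questions remain. When $L^*$ and $F_n$ have the same order, Theorem 1 shows that $L(\hat\omega)/L^*$ is bounded in probability, but does not decide whether it tends to one. For the spline list we have proved a rate for $\check\omega$, and not its asymptotic optimality. Finally, the lower bound uses equally spaced knots and a list containing every number of intervals up to $J_n$. It does not cover sparse lists, such as those with a geometric grid of knot numbers.
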